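# A SHORT PROOF OF LOCAL QUADRATIC CONVERGENCE FOR THE PROJECTION OPERATOR NEWTON METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract:** For finite horizon optimal control problems with no constraint other than the dynamics and the initial state, Hauser's projection operator Newton method with unit steps converges quadratically in $L_\infty$ near any trajectory satisfying the $L_2$ second order sufficiency condition. We give a short, self-contained proof. The projection operator depends on a curve only through a linear function of it, the feedforward input, and in this variable each step is exactly an ordinary Newton step. The Hessian is a multiplication operator plus a smoothing operator, and the Lax–Milgram lemma inverts it. The proof uses no Riccati equation and no second or third derivative of the projection operator. The data need only be $C^2$ with locally Lipschitz second derivatives, uniformly in time. The feedback gain may change at every step, provided that the gains have a common bound. An example shows that this proviso cannot simply be dropped.

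**Keywords:** optimal control, trajectory optimization, projection operator, Newton's method, quadratic convergence, two-norm discrepancy.

## 1. PROBLEM SETTING

Consider the problem

$$
\begin{aligned}
\text{minimize}\quad & h(x,u):=\int_0^T l(t,x(t),u(t))\,dt+m(x(T))\\
\text{subject to}\quad & \dot x=f(x,u),\qquad x(0)=x_0,
\end{aligned}\tag{1}
$$

with state $x(t)\in\mathbb R^n$ and essentially bounded input $u(t)\in\mathbb R^d$. We assume the following throughout.

**(A)** The maps $f$, $m$ and $l(t,\cdot,\cdot)$ are $C^2$ with locally Lipschitz second derivatives, and $l$ is measurable in $t$. On bounded sets of $(x,u)$, the Lipschitz constants and the bounds on $l$ and its first two derivatives are uniform in $t$.

This covers the $C^3$ data of (Hauser, 2002), where continuity in $t$ is understood, as usual, to mean joint continuity of $l$ and its derivatives. The convexity conditions imposed there will not be needed.

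Our purpose is to reprove the main result of that paper, its Proposition 5.1. It says that, with unit steps and bounded gains, the projection operator Newton method converges quadratically near a trajectory satisfying the second order sufficiency condition. There are two difficulties. The search directions lie in tangent spaces that move with the iterate. Also, the cost is smooth in $L_\infty$, while its Hessian is coercive only in $L_2$.

The original argument builds on the trajectory manifold of (Hauser and Meyer, 1998). It differentiates the projection operator three times, represents the resulting functionals by bounded functions, and solves the subproblem through a Riccati equation. The closest later work that we know is (Feng and Zhang, 2026), which treats the open loop Newton method (zero gain). It obtains $L_\infty$ convergence from linear quadratic theory, after proving that coercivity is equivalent to the solvability of a Riccati equation. For the related Lagrange–Newton method, see (Alt and Malanowski, 1993; Dontchev *et al.*, 1995).

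Here a linear change of variable removes the first difficulty, and a short inversion lemma settles the second. The ingredients have precedents. The substitution $u=w-Kx$ is the prestabilization used in predictive control (Rossiter *et al.*, 1998). The closed loop costate appears in (Hauser, 2002), and in (Sforni *et al.*, 2021), where the projection operator is viewed as closed loop shooting in order to design first order methods in discrete time. The sensitivity calculations of Section 3 are standard, cf. (Feng and Zhang, 2026, Section 3). Recovering an $L_\infty$ bound from an $L_2$ bound through the optimality condition is also an established device (Hager, 1990; Casas and Mateos, 2025). Our contribution is the exact reduction of Hauser's step to an ordinary Newton step, and the resulting short proof, which is uniform over bounded sets of gains. No result of these papers is assumed.

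We write $\|\cdot\|$ for the $L_\infty[0,T]$ norm, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the $L_1$ and $L_2$ norms, and $\langle\cdot,\cdot\rangle$ for the $L_2$ inner product. Thus $\|v\|_1\le\sqrt T\|v\|_2\le T\|v\|$. The symbol $D$ denotes the Fréchet derivative with respect to $\|\cdot\|$. Variables used as subscripts denote partial derivatives, and gradients are columns.

## 2. THE NEWTON STEP IN FEEDFORWARD COORDINATES

We first recall the method. Let $X$ be the space of curves $\zeta=(z,\nu)$ with $z$ continuous, $z(0)=0$ and $\nu\in L_\infty$, and put $\tilde X=(x_0,0)+X$. Let $\mathcal T\subset\tilde X$ be the set of *trajectories*, that is, of pairs satisfying the constraints in (1). For $\xi\in\mathcal T$, the tangent space $T_\xi\mathcal T$ consists of those $(z,\nu)\in X$ with
$$\dot z=f_x(\xi)z+f_u(\xi)\nu .$$

A *gain* is a bounded measurable $d\times n$ matrix function $K$. Its projection operator $\mathcal P_K$ sends $(\alpha,\mu)\in\tilde X$ to the solution $(x,u)$ of
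$$\dot x=f(x,u),\qquad u=\mu+K(\alpha-x),\qquad x(0)=x_0,\tag{2}$$
whenever this solution exists on $[0,T]$. Every trajectory is fixed by $\mathcal P_K$. Set $g_K=h\circ\mathcal P_K$.

**Algorithm** (Hauser, 2002; unit step size). At the current trajectory $\xi$, choose a gain $K$ and compute the next trajectory $\xi^+$ by
$$
\begin{aligned}
\zeta&=\arg\min_{\zeta\in T_\xi\mathcal T}\ Dg_K(\xi)\cdot\zeta+\tfrac12D^2g_K(\xi)\cdot(\zeta,\zeta),\\
\xi^+&=\mathcal P_K(\xi+\zeta).
\end{aligned}\tag{3}
$$

Fix $\xi^*\in\mathcal T$, a number $\kappa$, and a gain with $\|K\|\le\kappa$. The letter $C$ denotes constants that may change from line to line. *All constants depend on $K$ only through $\kappa$.*

Since the question is local, we multiply $f$, $l$ and $m$ by smooth compactly supported functions of $(x,u)$, or of $x$, that equal one on the ball of radius $\|\xi^*\|+1$ about the origin. The data and their first two derivatives are then bounded and globally Lipschitz. We shall see that $\mathcal P_K$ becomes defined and continuous on all of $\tilde X$. By uniqueness of solutions of (2), the truncation changes neither $\mathcal P_K$ nor $g_K$ on the open set where $\|\mathcal P_K(\cdot)-\xi^*\|<1$. It therefore affects neither the derivatives of $g_K$ at $\xi^*$ nor any step (3) with $\|\xi-\xi^*\|<1$ and $\|\xi^+-\xi^*\|<1$.

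The curve $(\alpha,\mu)$ enters (2) only through the *feedforward input*
$$\Lambda(\alpha,\mu):=\mu+K\alpha .$$
The map $\Lambda$ is linear, with norm at most $1+\kappa$ in both $L_\infty$ and $L_2$. Introduce the closed loop data
$$\hat f(t,x,w)=f(x,w-K(t)x),\qquad \hat l(t,x,w)=l(t,x,w-K(t)x).$$
For $w\in L_\infty$, solve $\dot x=\hat f(t,x,w)$, $x(0)=x_0$, and put
$$S(w)=(x,\,w-Kx)\in\mathcal T,\qquad J(w)=h(S(w)).$$

**Lemma 2.1.** *We have $\mathcal P_K=S\circ\Lambda$ and $g_K=J\circ\Lambda$. If $\xi\in\mathcal T$ and $w=\Lambda\xi$, then $\xi=S(w)$, and $\Lambda$ maps $T_\xi\mathcal T$ bijectively onto $L_\infty$. The inverse is $v\mapsto(z,v-Kz)$, where*
$$\dot z=\hat f_xz+\hat f_wv,\qquad z(0)=0.\tag{4}$$

**Proof:** The feedback law in (2) reads $u=\Lambda(\alpha,\mu)-Kx$. This gives both factorizations, and $\xi=\mathcal P_K(\xi)=S(w)$ for a trajectory. Next, $\Lambda(z,\nu)=v$ means $\nu=v-Kz$. Since $\hat f_x=f_x-f_uK$ and $\hat f_w=f_u$, this substitution turns the equation of $T_\xi\mathcal T$ into (4), which has exactly one solution. ∎

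We show below that $J$ is $C^2$. Because $\Lambda$ is linear, the chain rule and the substitution $w=\Lambda\xi$, $v=\Lambda\zeta$ turn (3) into
$$
\begin{aligned}
v&=\arg\min_{v\in L_\infty}\ DJ(w)\cdot v+\tfrac12D^2J(w)\cdot(v,v),\\
\xi^+&=S(w+v).
\end{aligned}\tag{5}
$$
This is the ordinary Newton step for $J$ on the fixed space $L_\infty$. The usual error estimate will apply once we know that

- the gradient of $J$ maps $L_\infty$ to itself and has a Lipschitz derivative (Section 3), and
- this derivative is invertible on $L_\infty$ wherever it is coercive in $L_2$ (Section 4).

## 3. GRADIENT AND HESSIAN CALCULATIONS

**Proposition 3.1.** *For the truncated data, $S$ is Lipschitz and differentiable, with $DS(w)\cdot v=(z,v-Kz)$ and $z$ given by (4). There is a differentiable map $G:L_\infty\to L_\infty$ such that*
$$DJ(w)\cdot v=\langle G(w),v\rangle,\qquad DG(w)=R(w)+N(w).$$
*Here $R(w)$ is multiplication by a matrix function in $L_\infty$, and $N(w)$ is a bounded linear operator from $L_1$ to $L_\infty$. In the corresponding norms, $R$ and $N$ are bounded and Lipschitz functions of $w$.*

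**Proof:** Put $H=\hat l+p^T\hat f$, and define the state and costate $y(w)=(x,p)$ by
$$\dot y=F(t,y,w):=(\hat f,\,-H_x),\qquad x(0)=x_0,\quad p(T)=m_x(x(T)).$$
The equation for $p$ is linear with bounded coefficients and data, so $\|p\|\le C$. On this range of $p$, the first and second derivatives of $H$ in $(y,w)$ are bounded and Lipschitz.

The system is triangular, since $\hat f$ does not involve $p$. Gronwall's inequality, applied forward to $x$ and then backward to $p$, shows that $w\mapsto y(w)$ is Lipschitz in $L_\infty$. In the same way, for $a\in L_1$ and $b\in\mathbb R^n$, the linearized system
$$\dot\delta=F_y\,\delta+a,\qquad z(0)=0,\quad q(T)=m_{xx}\,z(T)+b\tag{6}$$
has a unique solution $\delta=(z,q)$, and
$$\|\delta\|\le C(\|a\|_1+|b|).\tag{7}$$
Let $Y(w)v$ be the solution for $a=F_wv$ and $b=0$. Its first component solves (4). We apply (7) three times.

(i) Directly, $\|Y(w)v\|\le C\|v\|_1$.

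(ii) Let tildes denote evaluation at a second input $\tilde w$. The difference $Y(\tilde w)v-Y(w)v$ solves (6) with
$$a=(\tilde F_y-F_y)Y(\tilde w)v+(\tilde F_w-F_w)v,\qquad b=(\tilde m_{xx}-m_{xx})\tilde z(T).$$
By (i), its norm is at most $C\|\tilde w-w\|\,\|v\|_1$.

(iii) For $v\in L_\infty$, the difference $y(w+v)-y(w)-Y(w)v$ solves (6) with $a$ and $b$ equal to the first order Taylor remainders of $F$ and $m_x$. Since $y$ is Lipschitz, these remainders, and hence the difference, have norm at most $C\|v\|^2$.

Thus $Dy=Y$, which proves the claims about $S$. The costate equation and (4) give $\frac{d}{dt}(p^Tz)=-\hat l_x^Tz+p^T\hat f_wv$, so that
$$DJ(w)\cdot v=\int_0^T(\hat l_x^Tz+\hat l_w^Tv)\,dt+p(T)^Tz(T)=\int_0^TH_w^Tv\,dt .$$
We may therefore take $G(w)=H_w(\cdot,y(w),w)$. By (iii) and Taylor's formula for $H_w$,
$$DG(w)\,v=H_{ww}\,v+H_{wy}\,Y(w)v .$$
Set $R(w)=H_{ww}$ and $N(w)=H_{wy}Y(w)$. The coefficients $H_{ww}$ and $H_{wy}$ are bounded and Lipschitz in $w$, and so is $Y(w):L_1\to L_\infty$ by (i) and (ii). ∎

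In particular, $DG$ is Lipschitz in the operator norm of $L_\infty$. Hence $J$ is $C^2$, and its symmetric second derivative is $D^2J(w)\cdot(v,v')=\langle DG(w)v,v'\rangle$. By Lemma 2.1, $g_K$ is $C^2$ for every gain. Since $\|v\|_1^2\le T\|v\|_2^2$, the proposition also gives
$$\big|\langle(DG(\tilde w)-DG(w))v,v\rangle\big|\le C\|\tilde w-w\|\,\|v\|_2^2 .\tag{8}$$

## 4. QUADRATIC MINIMIZATION IN $L_\infty$

We use the Lax–Milgram lemma in the following form (Lax and Milgram, 1954). If a bounded linear operator $M$ on a real Hilbert space satisfies $\langle Mv,v\rangle\ge\lambda\langle v,v\rangle$ for all $v$, with $\lambda>0$, then it has an inverse of norm at most $1/\lambda$.

**Lemma 4.1.** *Let $M=R+N$, where $R$ is multiplication by a matrix function in $L_\infty$ and $N:L_1\to L_\infty$ is linear with norm at most $\rho$. Suppose that $\lambda>0$ and that $\langle Mv,v\rangle\ge\lambda\|v\|_2^2$ for all $v\in L_\infty$. Then $M$ is invertible on $L_\infty$, and*
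$$\|M^{-1}a\|\le\frac1\lambda\Big(1+\frac{\rho T}{\lambda}\Big)\|a\| .$$
*If $M$ is also symmetric, then $M^{-1}a$ is the unique minimizer of $\frac12\langle Mv,v\rangle-\langle a,v\rangle$ over $L_\infty$.*

**Proof:** As in the classical proof of Legendre's condition, let $v$ equal a unit vector $e$ on an interval $E$ and vanish elsewhere. Then
$$\int_Ee^TR(t)e\,dt\ge\lambda|E|-\rho|E|^2 .$$
Divide by $|E|$ and shrink $E$ to a Lebesgue point $t$ of $R$. This gives $e^TR(t)e\ge\lambda$ for every unit vector $e$, so $|R(t)^{-1}|\le1/\lambda$ almost everywhere.

The operator $M$ is bounded on $L_2$, and coercive there by density. For $a\in L_\infty$, the Lax–Milgram lemma gives a unique $v\in L_2$ with $Mv=a$, and
$$\|v\|_1\le\sqrt T\,\|v\|_2\le T\|a\|/\lambda .$$
Written as $v=R^{-1}(a-Nv)$, the equation shows that $v$ is bounded and satisfies the stated estimate.

If $M$ is symmetric, replacing $v$ by $v+v'$ increases the quadratic by $\frac12\langle Mv',v'\rangle$, which is positive for $v'\ne0$. ∎

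## 5. LOCAL CONVERGENCE

As in (Hauser, 2002), the trajectory $\xi^*$ satisfies the *second order sufficiency condition* if, for some gain $K_*$ and some $c>0$,
$$
\begin{aligned}
Dg_{K_*}(\xi^*)\cdot\zeta&=0&&\text{for all }\zeta\in X,\\
D^2g_{K_*}(\xi^*)\cdot(\zeta,\zeta)&\ge c\|\zeta\|_2^2&&\text{for all }\zeta\in T_{\xi^*}\mathcal T.
\end{aligned}\tag{9}
$$
The algorithm is not required to use $K_*$.

**Proposition 5.1.** *Assume (A), let $\xi^*\in\mathcal T$ satisfy (9), and let $\kappa<\infty$. There are $\epsilon>0$ and $C<\infty$ with the following property. For every gain with $\|K\|\le\kappa$ and every $\xi\in\mathcal T$ with $\|\xi-\xi^*\|\le\epsilon$, the subproblem in (3) has a unique minimizer, $\xi^+$ is defined, and*
$$\|\xi^+-\xi^*\|\le C\|\xi-\xi^*\|^2\le\tfrac12\|\xi-\xi^*\| .\tag{10}$$
*Consequently, from any such initial trajectory and with any sequence of gains bounded by $\kappa$, the algorithm is well defined and converges quadratically to $\xi^*$ in $L_\infty$.*

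**Proof:** We work with the truncated data and put $w=\Lambda\xi$, $w^*=\Lambda\xi^*$. Then $\|w-w^*\|\le(1+\kappa)\|\xi-\xi^*\|$.

We first transfer (9) to $J$. Since $\mathcal P_{K_*}$ fixes trajectories, $J=g_{K_*}\circ S$. For $v\in L_\infty$, Proposition 3.1 and Lemma 2.1 give $S(w^*+sv)=\xi^*+s\zeta+o(s)$, where $\zeta\in T_{\xi^*}\mathcal T$ and $\Lambda\zeta=v$. As $Dg_{K_*}(\xi^*)=0$, Taylor's formula yields
$$J(w^*+sv)=J(w^*)+\tfrac12s^2\,D^2g_{K_*}(\xi^*)\cdot(\zeta,\zeta)+o(s^2).$$
Comparing this with the Taylor expansion of $J$, we find
$$G(w^*)=0,\qquad\langle DG(w^*)v,v\rangle\ge c\|\zeta\|_2^2\ge2\lambda\|v\|_2^2,\qquad\lambda:=\frac{c}{2(1+\kappa)^2}.$$

By (8), $\langle DG(w)v,v\rangle\ge\lambda\|v\|_2^2$ for all $v\in L_\infty$ once $\epsilon$ is small enough. Lemma 4.1 now shows that $DG(w)^{-1}$ has norm at most $C$ on $L_\infty$, and that the subproblem in (5) has the unique minimizer $v=-DG(w)^{-1}G(w)$. By Lemma 2.1, the subproblem in (3) has a unique minimizer too.

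For this $v$,
$$w+v-w^*=DG(w)^{-1}\big[\,G(w^*)-G(w)-DG(w)(w^*-w)\,\big].$$
The bracket has norm at most $C\|w-w^*\|^2$, because $DG$ is Lipschitz. Since $S$ is Lipschitz,
$$\|\xi^+-\xi^*\|=\|S(w+v)-S(w^*)\|\le C\|\xi-\xi^*\|^2 .$$

Finally, reduce $\epsilon$ so that $\epsilon<1$ and $C\epsilon\le\frac12$. Then (10) holds, and both $\xi$ and $\xi^+$ lie where the truncation has no effect. The constants depend on $K$ only through $\kappa$, so (10) can be iterated with a different gain at each step. ∎

The bound on the gains is automatic for a fixed gain. It also holds for the design suggested in (Hauser, 2002), a finite horizon linear regulator about the current trajectory, if the weights are fixed, bounded and nonnegative and the input weight is uniformly positive definite. Indeed, the regulator's optimal cost matrix lies between zero and the cost matrix of the zero input. The latter is bounded uniformly for $\|\xi-\xi^*\|\le1$, and hence so is the gain.

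No single $\epsilon$ serves for all gains. Take $n=d=T=1$, $x_0=0$, $f=u+x^2$, $l=u^2/2$ and $m=0$. Then $\xi^*=0$ satisfies (9) with $K_*=0$ and $c=\frac12$. Let $\xi=(x,u)$ be the trajectory with $u\equiv-\sigma$, where $0<\sigma\le1$, so that $|x|\le\sigma$. Take $K\equiv-k$ with $k\ge2$, and the tangent vector $\zeta=(z,\nu)=(t,\,1-2tx)$. Expanding (2) in $s$ shows that the input of $\mathcal P_K(\xi+s\zeta)$ is $-\sigma+s\nu+s^2kr+O(s^3)$, where
$$\dot r=(k+2x)r+t^2,\qquad r(0)=0 .$$
Since $r\ge t^3/3$ and $|\nu|\le3$,
$$D^2g_K(\xi)\cdot(\zeta,\zeta)=\int_0^1(\nu^2-2k\sigma r)\,dt\le9-\frac{k\sigma}{6}.$$
However small $\sigma$ is, the subproblem in (3) is therefore unbounded below when $k>54/\sigma$.
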